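# REWEIGHTING, MULTILEVEL MONTE CARLO AND THE PRICE OF POSITIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control variates and multilevel Monte Carlo approximate the law of a random vector by a signed measure, whereas reweighting returns a probability measure. We determine what the second kind of output costs. Under the usual assumptions on weak error, strong error and cost, we compute the exact complexity exponent of probability-valued estimators, in every dimension $d$ and for every smoothness $s\ge1$ of the test functions. Beyond two derivatives, the hardest laws are carried by hypersurfaces, and the optimal method rests on a decomposition of arbitrary measures into thick and thin parts. For the rates of the Euler scheme and $s\ge 5/2$, the multilevel exponent $2$ survives if and only if $d\le 2s+1$. We also show that, with one control variable of known law and Lipschitz test functions, no probability-valued estimator can use the sample at a better rate than reweighting does.

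*Mathematics Subject Classification.* 65C05, 65Y20.

*Key words and phrases.* Variance reduction, reweighting, multilevel Monte Carlo, positive weights, complexity.

## 1. Introduction

### 1.1. The framework

Consider a random vector $Y$ in $\mathbb R^d$, expensive to simulate, whose law $\mu$ has to be integrated against many test functions. Suppose first that $Y$ is coupled with a nearby variable $X$ of known law $\mu_X$. Given $N$ independent copies of $(X,Y)$, the control variate method returns

$$\mu_X+\frac1N\sum_{n=1}^N(\delta_{Y_n}-\delta_{X_n}).\tag{1}$$

This is a signed measure: it cannot be sampled from, and it may give negative variances. Rousset, Xu and Zitt [RXZ] use instead $\sum_n w_n\delta_{Y_n}$, with nonnegative weights that are computed from the $X_n$ and do not depend on the test function. They prove variance reduction for a one-dimensional Gaussian $X$ and leave higher dimensions open.

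We ask how far this program can go: *how much variance reduction is possible when the output must be one probability measure, valid for a whole class of test functions?*

**Assumption 1.1** (The test functions)**.** *Fix $s\ge1$ and put $\bar s=\lceil s\rceil-1$. The class $\mathcal D_s$ consists of the $f\in C^{\bar s}(\mathbb R^d)$ such that*
$$|D^kf|\le1\quad(1\le k\le\bar s),\qquad |D^{\bar s}f(x)-D^{\bar s}f(y)|\le|x-y|^{s-\bar s}.$$

In particular $\mathcal D_1$ is the set of $1$-Lipschitz functions. An *estimator* is a random signed measure $\hat\mu$, and it is *positive* if it is almost surely a probability measure. Its error is

$$\operatorname{err}(\hat\mu)=\sup_{f\in\mathcal D_s}\mathbb E\big[(\hat\mu(f)-\mu(f))^2\big]^{1/2}.$$

### 1.2. A hierarchy of control variables

In practice one often has a sequence of control variables of increasing accuracy and cost.

**Assumption 1.2** (The hierarchy)**.** *Fix $\beta,\gamma>0$, $\alpha\ge\beta/2$ and constants $A_p\ge\sqrt d$. The variables $Y,X_0,X_1,\dots$ are defined on one probability space, and for all $\ell\geq0$, $p\ge1$ and $f\in\mathcal D_s$,*
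$$\|Y\|_{L^p}\le A_p,\qquad\|X_\ell-Y\|_{L^p}\le A_p2^{-\beta\ell/2},\qquad|\mathbb Ef(X_\ell)-\mathbb Ef(Y)|\le A_12^{-\alpha\ell}.$$

An algorithm has access to independent *scenarios* $\omega_1,\omega_2,\dots$, which it sees only through *calls*. The call $(n,\ell)$ returns $X_\ell(\omega_n)$ and costs $2^{\gamma\ell}$. Calls may be chosen adaptively and at random.

Let $\operatorname{cost}(\varepsilon)$ be the smallest worst-case expected cost of an algorithm whose error is at most $\varepsilon$ for every such hierarchy. Define $\operatorname{cost}^+(\varepsilon)$ in the same way with positive estimators. These may put their mass anywhere in $\mathbb R^d$.

Naïve Monte Carlo is positive and costs $\varepsilon^{-2-\gamma/\alpha}$. The multilevel estimator is signed, and by the complexity theorem of Giles [Gil15] it costs $\varepsilon^{-\Gamma}$ up to logarithms, where

$$\Gamma=2+\frac{(\gamma-\beta)_+}{\alpha}.$$

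### 1.3. Theoretical results

For $(a,b)\in\mathbb R^2$ put $\tau=2a-1+(s-2)b$, and let

$$T_s=\{(a,b):\ b\ge0,\ \ \tau\ge0,\ \ a+(s-1)b\le1\}.$$

This is the triangle with vertices $(\frac12,0)$, $(1,0)$ and $(\frac1s,\frac1s)$. On $T_s$ define

$$u(a)=\min\Big\{\frac{2a}\beta,\frac1\alpha\Big\},\qquad\kappa(a,b)=\min\Big\{\frac{d(2-\tau)}{d+2s},\ \frac{(d-1)(2-\tau)+2sb}{d-1+2s}\Big\}-\tau.$$

**Theorem 1.3** (The price of positivity)**.** *For all $d\ge1$, $s\ge1$ and all rates as in Assumption 1.2,*
$$\operatorname{cost}(\varepsilon)=\varepsilon^{-\Gamma+o(1)},\qquad\operatorname{cost}^+(\varepsilon)=\varepsilon^{-\Gamma^++o(1)}$$
*as $\varepsilon\to0$, where*
$$\Gamma^+=\max\Big\{\Gamma,\ \max_{(a,b)\in T_s}\big(\gamma u(a)+\kappa(a,b)\big)\Big\}.$$

A point of $T_s$ describes a law close to parallel hyperplanes spaced $\varepsilon^b$ apart, with hidden displacements of size $\varepsilon^a$. A positive estimator needs $\varepsilon^{-\kappa}$ calls that reveal these displacements, and each costs $\varepsilon^{-\gamma u}$. In the usual regimes the formula is simple.

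**Corollary 1.4** (Explicit exponents)**.**

1. *If $\gamma\le\beta$ and $s\le2$, then $\displaystyle\Gamma^+=\max\Big\{2,\ \frac{2d}{d+2s}+\frac{\gamma}{\max(\alpha,s\beta/2)}\Big\}$.*
2. *If $\gamma\le\beta$, $\alpha\le\beta$ and $s\ge5/2$, then $\displaystyle\Gamma^+=\max\Big\{2,\ \frac{2(d-1)}{d-1+2s}+\frac\gamma\beta\Big\}$.*
3. *If $\alpha\ge\beta\min(s,2)/2$, then $\Gamma^+$ tends to the naïve exponent $2+\gamma/\alpha$ as $d\to\infty$.*

Take for instance the Euler rates $\alpha=\beta=\gamma=1$. For $s=1,2,3,4$, the largest dimension with $\Gamma^+=\Gamma$ is $2,4,7,9$ respectively. For any fixed smoothness, the whole multilevel gain in the exponent disappears as $d\to\infty$.

The same exponents hold in a concrete statistical model, where the algorithm is not tied to any hierarchy.

**Corollary 1.5** (Nested simulation)**.** *Let $Y$ have an unknown law on $[0,1]^d$. Suppose that one unit of cost buys an observation $Y(\omega_n)+G$, where the algorithm chooses $n$ and $G$ is a fresh standard Gaussian vector. The optimal cost of a positive estimator is $\varepsilon^{-\Gamma^++o(1)}$, with $\alpha=\min(s,2)/2$ and $\beta=\gamma=1$.*

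Already for $d=s=1$ this exponent is $8/3$, against $2$ for signed estimators. Our last result returns to a single control variable.

**Theorem 1.6** (Optimality of reweighting)**.** *Let $d\ge2$, $s=1$, $N\ge3$ and $0<h\le1$. Suppose that we observe $N$ independent copies of $(X,Y)$, where $X$ has a known law on $[0,1]^d$ and $|Y-X|\le h$. Up to constants depending only on $d$, the minimax error of positive estimators over all such pairs is*
$$\min\Big\{h,\ \frac{h+N^{-1/d}}{\sqrt N}\Big\}.$$
*The first value is attained by $\mu_X$, and the second by an unbiased reweighting $\sum_nw_n\delta_{Y_n}$ whose weights do not use the $Y_n$.*

By comparison, the signed estimator (1) has error at most $h/\sqrt N$.

**Remark 1.7** (On the scope)**.** The lower bounds are worst-case statements, and a particular model may be easier. Only calls are counted. For $s>2$ our method also solves convex problems on the simulated data, and we do not bound their arithmetic cost.

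### 1.4. Conclusion

Negative weights are essential to multilevel Monte Carlo: whenever $\Gamma^+>\Gamma$, no post-processing and no change of sampling scheme removes them at the same cost. For Lipschitz test functions, reweighting is an optimal replacement. For smoother ones, our optimal method also moves the samples.

### 1.5. Outline of the paper

Section 2 discusses earlier work, and Section 3 collects elementary facts on the exponents. Sections 4 and 5 prove the lower and upper bounds in Theorem 1.3 and Corollary 1.5. Theorem 1.6 is proved in Section 6.

## 2. Comparison with classical methods

### 2.1. Comparison to multilevel Monte Carlo

The multilevel method is due to Heinrich [Hei98] and Giles [Gil08]. Lower bounds without sign constraints appear in [Hei98, CDMR09], and the first equality of Theorem 1.3 is of this classical kind.

The loss of positivity is a known difficulty. It has been treated by maximum entropy reconstruction [BC16], by truncating covariance estimates [HLT16], and by clamping likelihood estimates [GS26]. To our knowledge, no published work determines the complexity of positive estimators. Asking one estimate to serve many functionals is close in spirit to the plug-in property of Bickel and Ritov [BR03].

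### 2.2. Comparison to stratification and positive quadrature

The rate $n^{-1/2-s/d}$ for randomized quadrature is due to Bakhvalov [Bak59], and we use his random bumps in Step 3 of Proposition 4.2. When exact samples of a known law are available, positive rules do very well [HOL22, NSU26]. The obstruction found here comes from the cost of locating the nodes.

Lemma 5.2 is the classical step behind balanced sampling [DT04] and recombination [LL12]. Using cheap variables to select expensive measurements goes back to Neyman [Ney38]. Dividing a rarely computed correction by its probability is the device of Rhee and Glynn [RG15]. The use of Rolle's theorem in Lemma 5.5 is in the spirit of Yomdin [Yom84].

The weights of Theorem 1.6 are the midpoint weights of [RXZ], which on a circle form the random trapezoidal rule [YKS78]. We transport them along a space-filling curve, as in [HO16, GCW19, LWDL22]. The rate $N^{-1/2-1/d}$ is also reached by nearest-neighbour control variates [LPSZ25].

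## 3. The exponents

### 3.1. Useful tools

Constants $C,c>0$ depend only on the fixed parameters, and $\mathcal O^\star$ hides powers of $\log(1/\varepsilon)$. Let $\Pi$ be the space of polynomials of degree less than $s$. If $f\in\mathcal D_s$ and $p\in\Pi$ is its Taylor polynomial at the centre of a ball of radius $r$, then on that ball

$$|f-p|\le Cr^s,\qquad\operatorname{Lip}(f-p)\le Cr^{s-1}.\tag{2}$$

If $\phi$ has bounded derivatives up to order $\bar s+1$ and $r\le1$, then $cr^s\phi(\cdot/r)\in\mathcal D_s$, where $c$ depends only on these bounds.

For $R\le1$ put
$$V_R(r)=r^{d-1}\max(r,R).$$
A family of hyperplanes spaced $R$ apart meets about $1/V_R(r)$ cells of side $r$ in the unit cube. For $\varepsilon\le\theta\le1$, let $r_*=r_*(\theta,R)$ solve $r^{2s}V_R(r)=\varepsilon^2/\theta$, and set

$$K(\theta,R)=\frac{\theta}{V_R(r_*)}=\frac{\theta^2r_*^{2s}}{\varepsilon^2}.\tag{3}$$

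Then $\varepsilon^{1/s}\le r_*\le1$. Explicitly, $r_*$ is the smaller of $(\varepsilon^2/\theta)^{1/(d+2s)}$ and $(\varepsilon^2/(\theta R))^{1/(d-1+2s)}$. Hence

$$K(\varepsilon^\tau,\varepsilon^b)=\varepsilon^{-\kappa(a,b)}.\tag{4}$$

### 3.2. Proof of Corollary 1.4

Write $E=\gamma u+\kappa$ and $q=2(d-1)/(d-1+2s)$. Suppose that $\gamma\le\beta$. If we decrease $a$ at fixed $b$, then $\gamma u$ decreases by at most as much as $\tau$ does, while $\kappa$ increases by at least as much. So $E$ is maximal on the edge $\tau=0$.

If $s\le2$, both $a$ and $b$ are largest on this edge at $(\frac1s,\frac1s)$, where $\kappa=2d/(d+2s)$. This gives the first item.

If $s\ge5/2$, then $b=(1-2a)/(s-2)\le2(1-2a)$ on the edge. Therefore
$$E\le\frac{2a\gamma}\beta+q+(1-2a)(2-q)=2a\Big(q+\frac\gamma\beta\Big)+2(1-2a).$$
The right-hand side is a convex combination of $q+\gamma/\beta$ and $2$. For $\alpha\le\beta$ we have $E(\frac12,0)=q+\gamma/\beta$, which gives the second item.

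For the third item, $\Gamma^+\le2+\gamma/\alpha$ always holds. At a vertex with $\tau=0$ and $a=1/\min(s,2)$ we have $u=1/\alpha$ and $\kappa\ge q$, and $q\to2$. □

## 4. The lower bound

### 4.1. A family of hard laws

Let $k=\lceil s\rceil$, $c_0=1/(4k+8)$, and $z_i=(\frac{i+1}{k+2},\frac12,\dots,\frac12)$ for $0\le i\le k$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$, equal to $1$ on $B(0,c_0)$ and supported in the open ball $B(0,2c_0)$. Put
$$\psi(x)=\sum_{i=0}^k(-1)^i\chi(x-z_i)\langle x-z_i,e_d\rangle.$$

Fix powers of two $\rho\le R\le1$, and $0<h\le c_0\rho$. Let $\mathcal I$ be the family of dyadic cubes of side $\rho$ in $[0,1)^d$ whose lowest $x_d$-coordinate is a multiple of $R$. For $I\in\mathcal I$, obtain $z_{I,i}$ and $\psi_I$ from $z_i$ and $\psi$ by mapping the unit cube onto $I$.

A scenario consists of three independent variables: a uniform cube $I\in\mathcal I$, a binomial $(k,\frac12)$ index $i$, and a fair sign $\xi$. Given $\sigma\in\{\pm1\}^{\mathcal I}$, set

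$$X=z_{I,i}+\xi he_d,\qquad Y=z_{I,i}+(-1)^i\sigma_Ihe_d.\tag{5}$$

Let $\mu_\sigma$ be the law of $Y$. The law of $X$ does not depend on $\sigma$.

**Lemma 4.1.** *We have $|Y-X|\le2h$, and $|\mathbb Ef(Y)-\mathbb Ef(X)|\le Ch\rho^{s-1}$ for $f\in\mathcal D_s$. Every dyadic cube of side $r\in[\rho,1]$ has $\mu_\sigma$-mass at most $V_R(r)$.*

*Proof.* The first claim is clear. Given $I$, the difference of the expectations is
$$\sigma_I2^{-k-1}\sum_i(-1)^i\binom ki\big[f(z_{I,i}+he_d)-f(z_{I,i}-he_d)\big].$$
This is a finite difference of order $k$, so it vanishes on $\Pi$, and (2) gives the bound. Finally, a cube of side $r$ contains at most $(r/\rho)^{d-1}\max(1,r/R)$ members of $\mathcal I$, each of mass $\rho^{d-1}R$. □

### 4.2. A positive estimator must learn many signs

Draw $\sigma$ uniformly at random. Let $\mathcal F$ be the information of the algorithm, including its own randomness, and put
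$$\bar\sigma_I=\mathbb E[\sigma_I\mid\mathcal F],\qquad n=\mathbb E\sum_I\bar\sigma_I^2.$$

**Proposition 4.2.** *There is a constant $C_0\geq1$ with the following property. Assume that $d\ge2$ or $R=\rho$, and that $h\rho^{s-1}=C_0\varepsilon$. Put $\theta=R^{s-2}h^2/\varepsilon$. If a positive estimator has error at most $\varepsilon$ for every $\sigma$, then*
$$\min(1,\theta)\le C\big(nV_R(r)+\sqrt n\,\varepsilon r^{-s}\big)\qquad\text{for all }r\in[\rho,1].$$

*Proof.* **Step 1: the displacements must be reproduced.** The function $g_\sigma=\sum_I\sigma_I\psi_I$ equals $h/\rho$ on the support of $\mu_\sigma$, and $c\rho^sg_\sigma\in\mathcal D_s$. Hence, for $C_0$ large,

$$\mathbb E\sum_I\bar\sigma_I\hat\mu(\psi_I)=\mathbb E\hat\mu(g_\sigma)\ge\frac h\rho-C\varepsilon\rho^{-s}\ge\frac h{2\rho}.\tag{6}$$

**Step 2: this puts mass where the signs are known.** We claim that

$$\mathbb E\hat\mu\Big(\sum_I\psi_I^2\Big)\le\frac C{\rho^2}\big(h^2+\varepsilon R^{2-s}\big)=\frac{Ch^2}{\rho^2}\Big(1+\frac1\theta\Big).\tag{7}$$

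If $R=\rho$, use the test function $c\rho^s\sum_I\psi_I^2$. If $d\ge2$, let $D(x)$ be the distance from $x_d$ to $\rho/2+R\mathbb Z$. Then $\sum_I\psi_I^2\le D^2/\rho^2$, and $D=h$ on the support of $\mu_\sigma$. The test function $cR^s\sin^2(\pi(x_d-\rho/2)/R)$ is comparable to $R^{s-2}D^2$, and (7) follows.

Since $\hat\mu$ is positive and the cubes are disjoint, the Cauchy–Schwarz inequality applied to (6) gives

$$\mathbb E\sum_I\bar\sigma_I^2\,\hat\mu(I)\ge c\min(1,\theta).\tag{8}$$

**Step 3: few cubes cannot carry this mass.** We may take $r$ to be a power of two. For each dyadic cube $Q\subset[0,1)^d$ of side $r$, let $\phi_Q$ be a rescaled copy of a fixed smooth bump, with $\mathbf 1_Q\le\phi_Q\le\mathbf 1_{3Q}$. Every function $cr^s\sum_Q\pm\phi_Q$ belongs to $\mathcal D_s$. Averaging its squared error over the signs gives
$$\mathbb E\sum_Q\big(\hat\mu(\phi_Q)-\mu_\sigma(\phi_Q)\big)^2\le C\varepsilon^2r^{-2s}.$$

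Let $t_Q=\max_{I\subset Q}\bar\sigma_I^2$, with $t_Q=0$ if there is no such $I$. Then $\mathbb E\sum t_Q^2\le\mathbb E\sum t_Q\le n$. By Lemma 4.1 and Cauchy–Schwarz, the left-hand side of (8) is at most
$$\mathbb E\sum_Qt_Q\hat\mu(\phi_Q)\le3^dnV_R(r)+C\sqrt n\,\varepsilon r^{-s}.\qquad\square$$

### 4.3. End of the proof of the lower bounds

**The exponent $\Gamma$.** Let $u\in\{0,1/\alpha\}$ and $h=\max(\varepsilon^{\beta u/2},16\varepsilon)$. Put $X=h\zeta e_1$ and $Y=h\zeta'e_1$, where $\zeta,\zeta'$ are independent Bernoulli variables with parameters $\frac12$ and $\frac12\pm4\varepsilon/h$. Define

$$X_\ell=X\ \ (\ell<\ell_0),\qquad X_\ell=Y\ \ (\ell\ge\ell_0),\qquad\ell_0=\max\{0,\lfloor u\log_2(1/\varepsilon)-C\rfloor\}.\tag{9}$$

Assumption 1.2 holds if $C$ is large. The two possible means of $Y$ are $8\varepsilon$ apart, so an estimator with error $\varepsilon$ identifies the sign with probability at least $15/16$. The relative entropy between the two laws of its observations is therefore at least $c$.

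Only calls at levels $\ell\ge\ell_0$ contribute to this entropy, each by at most $C\varepsilon^2/h^2$. The expected cost is thus at least
$$c2^{\gamma\ell_0}h^2/\varepsilon^2\ge c\varepsilon^{-2-(\gamma-\beta)u}.$$
This proves $\operatorname{cost}^+(\varepsilon)\ge\operatorname{cost}(\varepsilon)\ge c\varepsilon^{-\Gamma}$.

**The exponent $\gamma u+\kappa$.** Let $(a,b)\in T_s$ and $u=u(a)$. If $\kappa\le2-2a$, then $\gamma u+\kappa\le2+(\gamma-\beta)u\le\Gamma$. We may therefore restrict attention to points where

$$\kappa>2-2a.\tag{10}$$

- If $s\le2$, moving in the direction $(\frac1s-\frac12,\frac1s)$ preserves $\tau$ and does not decrease $\gamma u+\kappa$. By continuity it suffices to treat the open edge $a+(s-1)b=1$, $0<b<1/s$. Take $\rho=R\asymp\varepsilon^b$.
- If $s>2$, it suffices by continuity to treat interior points of $T_s$. Take $R\asymp\varepsilon^b$ and $\rho\asymp\varepsilon^{(1-a)/(s-1)}$.

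In both cases put $h=C_0\varepsilon\rho^{1-s}\asymp\varepsilon^a$. For small $\varepsilon$ we have $h\le c_0\rho$, $\rho\le R\leq1$, and $\theta=R^{s-2}h^2/\varepsilon\asymp\varepsilon^\tau$ lies in $[\varepsilon,1]$.

By (4) and (10), $K(\theta,R)\varepsilon^2/h^2\to\infty$. This has two consequences. First, if $s>2$ then $d\ge2$, because for $d=1$ we would have $K\le\theta/R\le h^2/\varepsilon^2$. Second, $r_*\ge\rho$. Indeed $\theta\rho^s\le C_0h$ in both cases, so $r_*<\rho$ would give $K\le C_0^2h^2/\varepsilon^2$ by (3).

Proposition 4.2 with $r=r_*$ now yields

$$n\ge cK(\theta,R)\ge c\varepsilon^{-\kappa}.\tag{11}$$

Build the hierarchy (9) from the pair (5). It satisfies Assumption 1.2 by Lemma 4.1, since $h\le C\varepsilon^{\beta u/2}$ and $\varepsilon\le\varepsilon^{\alpha u}$. A call at a level $\ell\ge\ell_0$ reveals one sign, and the other calls reveal none. Unrevealed signs have $\bar\sigma_I=0$. So the expected cost, averaged over $\sigma$, is at least $2^{\gamma\ell_0}n\ge c\varepsilon^{-\gamma u-\kappa}$.

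**Nested simulation.** The bound $c\varepsilon^{-2}$ holds already for deterministic $Y$. Now use the variable $Y$ of (5), and disclose $(I,i)$ for every scenario. Relative to the model with all $\sigma_I=0$, each observation contributes relative entropy $h^2/2$. The mutual information between $\sigma$ and $\mathcal F$ is therefore at most $h^2/2$ times the expected cost.

By independence of the signs and Pinsker's inequality, this information is at least $n/2$. By (11), the cost is at least $n/h^2\ge c\varepsilon^{-2a-\kappa}$. Since $\gamma u(a)\le2a$ when $\beta=\gamma$, this is the lower bound in Corollary 1.5. □

## 5. The positive multilevel method

Put $h_\ell=2^{-\beta\ell/2}$. We first treat bounded hierarchies.

**Proposition 5.1.** *There is $c_1\in(0,1)$ with the following property. Let $\varepsilon\le\min(\frac12,2^{-\alpha L})$ and $\Lambda=L+1$. Suppose that $Z_0,\dots,Z_L$ take values in the unit ball, that a call to $Z_\ell$ costs at most $C2^{\gamma\ell}$, and that*
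$$|Z_\ell-Z_j|\le c_1h_j/\Lambda\qquad(j\le\ell).\tag{12}$$
*Then the law of $Z_L$ has a positive estimator with error at most $C\Lambda\varepsilon$ and expected cost $\mathcal O^\star(\varepsilon^{-\Gamma^+})$.*

Note that $h_L\ge\varepsilon$, because $\alpha\ge\beta/2$.

### 5.1. Strategy of proof

We keep a weighted cloud of scenarios, and alternately thin it and refine the survivors. Once the remaining corrections are small, we would like to compute them only for a fraction $\theta$ of the mass and amplify them by $1/\theta$. Doing this with positive measures spreads the mass out, which creates a bias.

We arrange for this bias to be known in advance. We then split the cloud into two parts. From the *thick* part, the bias can be subtracted with almost no loss of positivity. The *thin* part lies near the zero set of a nonnegative smooth function, so it occupies few cells and is cheap to refine further.

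### 5.2. Four lemmas

A *cloud* is a finitely supported nonnegative measure on the scenarios, of mass at most $1$. At stage $j$, the *position* of a scenario is its value of $Z_j$.

**Lemma 5.2** (Thinning)**.** *From a cloud $B$ and its positions one can draw a cloud $B'$, carried by at most $\dim\Pi$ of its scenarios, such that $\mathbb EB'=B$ and, almost surely, $B'(p(Z_j))=B(p(Z_j))$ for all $p\in\Pi$.*

*Proof.* The nonnegative weight vectors satisfying these constraints form a polytope whose vertices have at most $\dim\Pi$ nonzero entries. Write $B$ as a convex combination of vertices and draw one accordingly. □

Let $\mathcal K$ be the closed ball $B(0,2)$, and let $\mathcal P=\{f\in\mathcal D_s:0\le f\le4\text{ on }\mathcal K\}$. The restrictions of these functions form a compact convex subset of $C(\mathcal K)$.

**Lemma 5.3** (Almost positive measures)**.** *Let $\lambda$ be a finite signed measure on $\mathcal K$ with $\lambda(1)\ge0$ and $\lambda(f)\ge-\delta$ for all $f\in\mathcal P$. Then some nonnegative measure $\nu$ of the same mass satisfies $|\nu(f)-\lambda(f)|\le\delta$ for all $f\in\mathcal D_s$.*

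*Proof.* The nonnegative measures on $\mathcal K$ of mass $\lambda(1)$ form a compact convex set. By the minimax theorem,
$$\min_\nu\sup_{f\in\mathcal D_s}(\nu-\lambda)(f)=\sup_{f\in\mathcal D_s}-\lambda\big(f-\min_{\mathcal K}f\big)\le\delta.$$
It remains to note that $\mathcal D_s=-\mathcal D_s$. □

**Lemma 5.4** (Thick and thin parts)**.** *Let $A$ be a cloud, $\delta>0$, and let $\mathcal L$ be a bounded linear map from $C(\mathcal K)$ to continuous functions on the unit ball. There are a cloud $F\le A$ and a function $f^*\in\mathcal P$ such that:*

1. *$F(\mathcal Lf(Z_j))\le\delta$ for all $f\in\mathcal P$;*
2. *$\mathcal Lf^*(Z_j)\ge\delta$ on the support of $A-F$.*

*Proof.* Let $w_i>0$ and $x_i$ be the weights and positions of $A$. Consider
$$\Phi(t,f)=\sum_iw_i\big[t_i\mathcal Lf(x_i)+(1-t_i)\delta\big],$$
minimized over $t_i\in[0,1]$ and maximized over $f\in\mathcal P$. It has a saddle point $(t^*,f^*)$. Give $F$ the weights $w_it_i^*$.

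For every $f\in\mathcal P$ we have $\Phi(t^*,f)\le\Phi(t^*,f^*)\le\Phi(0,f^*)\le\delta$, which proves the first claim. Since $t^*$ minimizes $\Phi(\cdot,f^*)$, we have $t_i^*=1$ wherever $\mathcal Lf^*(x_i)<\delta$. This proves the second. □

**Lemma 5.5** (Near-zeros occupy few cells)**.** *Let $s>2$. There is $C_1\ge1$ with the following property. Let $f\in\mathcal P$, $r,R\in(0,1]$ and $M\ge1$. Let $\mathcal Z$ be the set of points $x$ of the unit ball such that, for some $1\le k\le\bar s$,*
$$|D^kf(x)|\ge C_1R^{s-k}\qquad\text{and}\qquad f(x)\le Mr^k|D^kf(x)|.$$
*Then $\mathcal Z$ meets at most $CM\log(2/r)/V_R(r)$ cells of the grid of mesh $r$.*

*Proof.* Let $c_2$ be a small constant. If $r>c_2R/2$, the trivial bound $Cr^{-d}$ suffices, so assume $r\le c_2R/2$. We compare two estimates on the variation of $g=\log(f+r^s)$.

**Upper estimate.** Fix $x\in\mathcal Z$ and choose $k\in[1,\bar s]$ maximizing $R^k|D^kf(x)|$. The maximum is at least $R^s$. By Taylor's formula, on $B(x,c_2R)$,
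$$|D^kf-D^kf(x)|\le Cc_2^{\,s-\bar s}|D^kf(x)|.$$
There is a spherical cap of fixed radius on which $|\partial_e^kf(x)|\ge c|D^kf(x)|$. If $c_2$ is small, then $\partial_e^kf$ does not vanish on $B(x,c_2R)$ for any $e$ in this cap.

By Rolle's theorem, each chord in direction $e$ splits into at most $k$ intervals on which $f$, and hence $g$, is monotone. The oscillation of $g$ on $\mathcal K$ is at most $\log(5r^{-s})$. Integrating over the chords and averaging over $e$ gives

$$\int_{B(x,c_2R)}|\nabla g|\le CR^{d-1}\log(2/r).\tag{13}$$

**Lower estimate.** Fix $y\in\mathcal Z$ and put $S=\max_{1\le k\le\bar s}r^k|D^kf(y)|$. Then $S\ge C_1r^s$ and $f(y)\le MS$, so $f+r^s\le CMS$ on $B(y,r)$. By (2) and the equivalence of norms on polynomials,
$$\int_{B(y,r)}|\nabla f|\ge(cS-Cr^s)r^{d-1}.$$
For $C_1$ large it follows that

$$\int_{B(y,r)}|\nabla g|\ge cr^{d-1}/M.\tag{14}$$

By (13) and (14), a $2r$-separated subset of $\mathcal Z\cap B(x,c_2R/2)$ has at most $CM(R/r)^{d-1}\log(2/r)$ points. The set $\mathcal Z$ is covered by $CR^{-d}$ such balls, and the claim follows. □

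### 5.3. The parameters

Call a level $j<L$ *fine* if $h_j\le\varepsilon^{1/s}$. This can happen only if $s>1$. Define
$$R_j=\begin{cases}\min\{1,(\varepsilon/h_j^2)^{1/(s-2)}\}&\text{if $j$ is fine and }s>2,\\ \varepsilon^{1/s}&\text{otherwise.}\end{cases}$$
Then $R_{j+1}\le CR_j$. For $j$ fine and $j<\ell\le L$, put
$$\rho_\ell=(\varepsilon/h_\ell)^{1/(s-1)},\qquad v_{j\ell}=\begin{cases}\rho_\ell&\text{if }s\le2,\\ \min(\rho_\ell,h_j^2/h_\ell)&\text{if }s>2,\end{cases}\qquad\theta_{j\ell}=h_\ell/v_{j\ell}.$$
Since $\varepsilon^{1/s}\le\rho_\ell\le1$, these parameters satisfy

$$h_j\le v\le1,\qquad\varepsilon\le\theta\le1,\qquad\theta v^s\le\varepsilon,\qquad\theta v^2\le h_j^2\le\varepsilon R_j^{2-s}\ \text{ if }s>2.\tag{15}$$

We also put $\theta_{jj}=1$ for every $j<L$. For all these pairs $(j,\ell)$, let
$$r_{j\ell}=r_*(\theta_{j\ell},R_j),\qquad N_{j\ell}=h_\ell^2/\varepsilon^2+K(\theta_{j\ell},R_j).$$

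The *$(j,\ell)$-blocks* of a cloud are defined as follows. Sort its scenarios by position into the cells of mesh $r=r_{j\ell}$. In each cell, cut the mass into pieces of size $\theta/N$ and one remainder; a scenario may be shared between pieces. Then

$$\#\{\text{blocks}\}\le\frac N\theta+\#\{\text{occupied cells}\},\qquad\sum_BB(1)^2\le\frac\theta N,\qquad\frac{h_\ell^2+\theta^2r^{2s}}N=\varepsilon^2.\tag{16}$$

Let $G_vf(x)$ be the average of $f$ over $B(x,v)$. For $j$ fine, put
$$\mathcal L_jf=\sum_{j<\ell\le L}\theta_{j\ell}(G_{v_{j\ell}}f-f)-f,\qquad\delta=C_2\Lambda\varepsilon,$$
where $C_2>1$ is a large constant.

### 5.4. Thinning and refining

Start with the empirical measure $A_0$ of $\lceil\varepsilon^{-2}\rceil$ scenarios, and call $Z_0$ on them. For $j=0,\dots,L-1$, do the following.

1. If $j$ is fine, let $F_j\le A_j$ be the thick part given by Lemma 5.4 for $\mathcal L_j$ and $\delta$. Otherwise let $F_j=0$. Set $F_j$ aside.
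2. Thin the $(j,j)$-blocks of $A_j-F_j$ independently by Lemma 5.2. Their sum is $A_{j+1}$.
3. Call $Z_{j+1}$ on the support of $A_{j+1}$.

For $f\in\mathcal D_s$, thinning a block $B$ changes the integral of $f(Z_L)$ by a centred amount. By (2) and (12), this amount is at most $CB(1)(h_j+r_{jj}^s)$ in absolute value. By (16), each stage adds variance at most $C\varepsilon^2$, and so does the initial sampling. Hence

$$\Big\|\Big(A_L+\sum_{j<L}F_j\Big)(f(Z_L))-\mathbb Ef(Z_L)\Big\|_{L^2}\le C\Lambda\varepsilon.\tag{17}$$

**Lemma 5.6.** *If $j$ is fine, and either $s\le2$ or $h_j^2\le\varepsilon$, then $F_j=A_j$. For all $j<L$ and $r\in[\varepsilon^{1/s},1]$, the cloud $A_j$ occupies $\mathcal O^\star(1/V_{R_j}(r))$ cells of mesh $r$.*

*Proof.* By symmetry of the ball, $|G_vf-f|\le v^{\min(s,2)}$. In the situation of the first claim, (15) then gives $\mathcal L_jf\le\Lambda\varepsilon<\delta$ for all $f\in\mathcal P$. So the thin part is empty.

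For the second claim, suppose first that $j=0$, or $s\le2$, or $j-1$ is not fine. Then $R_j\le C\varepsilon^{1/s}\le Cr$, and the trivial bound $Cr^{-d}$ suffices. It remains to treat $A_{j+1}$ when $j$ is fine and $s>2$.

Let $x$ be a position of $A_j-F_j$, so that $\mathcal L_jf^*(x)\ge\delta$. For some $\ell$,
$$\theta(G_vf^*-f^*)(x)\ge f^*(x)/\Lambda+C_2\varepsilon.$$
Expand the left-hand side by Taylor's formula. The first-order term vanishes, and the remainder is at most $C\theta v^s\le C\varepsilon$. If $C_2$ is large, some $k\in[2,\bar s]$ therefore satisfies
$$\theta v^k|D^kf^*(x)|\ge cf^*(x)/\Lambda+C_1\varepsilon.$$

Interpolating between the bounds on $\theta v^2$ and $\theta v^s$ in (15) gives $\theta v^k\le\varepsilon R_j^{k-s}$. Moreover $\theta v^k\le(\theta v^s)^{k/s}\le r^k$. So $x$ belongs to the set $\mathcal Z$ of Lemma 5.5, with $f=f^*$, $R=R_j$ and $M=C\Lambda$.

Passing to stage $j+1$ moves the positions by at most $h_j\le r$. Since $R_{j+1}\le CR_j$, the claim follows. □

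By this lemma, (3) and (16), every subcloud of $A_j$ satisfies

$$\theta_{j\ell}\cdot\#\{(j,\ell)\text{-blocks}\}=\mathcal O^\star(N_{j\ell}).\tag{18}$$

### 5.5. Correcting the thick parts

Fix a fine level $j$ and write $F=F_j$. We construct a nonnegative measure $\hat F_j$ on $\mathbb R^d$, of mass $F(1)$, such that

$$\|\hat F_j(f)-F(f(Z_L))\|_{L^2}\le C\varepsilon\qquad(f\in\mathcal D_s).\tag{19}$$

Throughout, we condition on $F$ and on all the scenarios.

**Step 1: amplifying one correction.** Fix $\ell>j$ and a scenario $\omega$. By (12) and (15), both $Z_\ell$ and $Z_{\ell-1}$ lie in $B(Z_j,v)$, and
$$\frac\Lambda\theta|Z_\ell-Z_{\ell-1}|\le Cc_1v.$$
Equip $\Pi$ with the $L^2$ norm of the uniform law on this ball. By scaling and equivalence of norms, the functional
$$p\mapsto\frac\Lambda\theta\big(p(Z_\ell)-p(Z_{\ell-1})\big)$$
is represented by a polynomial $P\in\Pi$ of mean zero with $|P|\le Cc_1$ on the ball.

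Choose $c_1$ so that $|P|\le1$. The density $1+P$ then defines a probability measure $\pi_\omega$ on the ball, and (2) gives

$$\pi_\omega(f)=G_vf(Z_j)+\frac\Lambda\theta\big(f(Z_\ell)-f(Z_{\ell-1})\big)+O(v^s).\tag{20}$$

**Step 2: sampling the corrections.** Select each $(j,\ell)$-block $B$ of $F$ independently with probability $\theta$. Leave the unselected blocks at their positions. Thin each selected block to $B'$, call $Z_{\ell-1}$ and $Z_\ell$ on its support, and replace the block by $\int\pi_\omega\,B'(d\omega)$. The result is a nonnegative measure $\nu_\ell$ of mass $F(1)$.

By (20) and the bound $\theta v^s\le\varepsilon$,

$$\mathbb E\nu_\ell(f)=F\Big(f(Z_j)+\theta(G_vf-f)(Z_j)+\Lambda\big(f(Z_\ell)-f(Z_{\ell-1})\big)\Big)+O(\varepsilon).\tag{21}$$

Selecting $B$ changes the integral of $f$ by at most $CB(1)(r^s+v)$. Since $\theta v=h_\ell$, (16) gives

$$\operatorname{Var}\nu_\ell(f)\le C\theta\cdot\frac\theta N\,(r^{2s}+v^2)=C\varepsilon^2.\tag{22}$$

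**Step 3: removing the bias.** The middle term in (21) involves only known positions. Define a signed measure on $\mathcal K$ by
$$\lambda(f)=F\Big((j+1)f(Z_j)-\sum_{\ell>j}\theta_{j\ell}(G_{v_{j\ell}}f-f)(Z_j)\Big).$$
For $f\in\mathcal P$ we have $\lambda(f)\ge-F(\mathcal L_jf(Z_j))\ge-\delta$, by the choice of $F$. Lemma 5.3 provides a nonnegative measure $\nu$ of mass $(j+1)F(1)$ that is within $\delta$ of $\lambda$ on $\mathcal D_s$. Put
$$\hat F_j=\frac1\Lambda\Big(\nu+\sum_{j<\ell\le L}\nu_\ell\Big).$$

This measure has mass $F(1)$. When $\lambda(f)$ is added to the sum of the expressions (21), the bias terms cancel and the increments telescope. What remains is $\Lambda F(f(Z_L))+O(\Lambda\varepsilon)$. Together with (22), this proves (19).

### 5.6. End of the proof of Proposition 5.1

Let $\hat\mu$ be the image of $A_L$ under $Z_L$, plus the sum of the $\hat F_j$. It is a probability measure, and its error is at most $C\Lambda\varepsilon$ by (17) and (19).

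The initial calls cost $O(\varepsilon^{-2})$. By (18), each pair $(j,\ell)$ that is used on a nonzero cloud costs $\mathcal O^\star(2^{\gamma\ell}N_{j\ell})$ in expectation. There are at most $\Lambda^2$ pairs. Since $2^\ell\le\varepsilon^{-1/\alpha}$ and $h_\ell\ge\varepsilon$,
$$2^{\gamma\ell}\le2^{\gamma\ell}h_\ell^2/\varepsilon^2\le\varepsilon^{-\Gamma}.$$
It is therefore enough to find, for each such pair, a point $(a,b)\in T_s$ with
$$h_\ell\ge\varepsilon^a,\qquad K(\theta_{j\ell},R_j)\le C\max\{1,\varepsilon^{-\kappa(a,b)}\},$$
because then $2^\ell\le\varepsilon^{-u(a)}$. We use (4) in three cases.

- **$j$ is not fine.** Then $\ell=j$, $\theta=1$ and $R_j=\varepsilon^{1/s}$. Take $(a,b)=(\frac1s,\frac1s)$.

- **$j$ is fine, $\ell>j$ and $v=\rho_\ell$.** Take $(\varepsilon^a,\varepsilon^b)=(h_\ell,\rho_\ell)$, for which $\varepsilon^\tau=\theta$. Here $R_j\le\rho_\ell$. If $r_{j\ell}\ge\rho_\ell$, then $K(\theta,R_j)=K(\theta,\rho_\ell)=\varepsilon^{-\kappa}$. Otherwise $K(\theta,R_j)\le\theta^2\rho_\ell^{2s}/\varepsilon^2=1$.

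- **All remaining pairs.** By Lemma 5.6, these have $j$ fine, $s>2$, $h_j^2\ge c\varepsilon$ and $\theta=h_\ell^2/h_j^2$. They also satisfy $h_j^2/h_\ell\le(\varepsilon/h_\ell)^{1/(s-1)}$, including when $\ell=j$. This inequality gives $h_\ell R_j^{s-1}\ge\varepsilon$. Take $(\varepsilon^a,\varepsilon^b)=(h_\ell,R_j)$. Then $a+(s-1)b\le1$ and $c\theta\le\varepsilon^\tau\le\theta$, so $(a,b)\in T_s$ and $K(\theta,R_j)\le C\varepsilon^{-\kappa}$. □

**Remark 5.7** (On pure reweighting)**.** If $\alpha\ge s\beta/2$, which always holds for $s=1$, no level is fine. The estimator is then an unbiased reweighting of samples of $Z_L$.

### 5.7. End of the proof of Theorem 1.3 and Corollary 1.5

Fix $\eta>0$, and put $H=\varepsilon^{-\eta}$ and $L=\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil$. Let $\Delta_0=X_0$ and $\Delta_i=X_i-X_{i-1}$, and define
$$Z_\ell=H^{-2}\sum_{i\le\ell}\Delta_i\mathbf 1_{\{|\Delta_i|\le Hh_i\}}.$$
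Computing $Z_\ell$ costs at most $C2^{\gamma\ell}$. For small $\varepsilon$, these variables lie in the unit ball and satisfy (12). By Markov's inequality with $p$ large,
$$\mathbb E|H^2Z_L-X_L|\le C_pH^{1-p}\le\varepsilon.$$

Apply Proposition 5.1 with accuracy $\varepsilon'=\varepsilon H^{-2s-1}$, and dilate its output by $H^2$. For $f\in\mathcal D_s$ we have $H^{-2s}f(H^2\,\cdot)\in\mathcal D_s$. The total error is therefore at most
$$C\Lambda\varepsilon/H+\varepsilon+A_1\varepsilon\le C\varepsilon,$$
and the cost is $\mathcal O^\star(\varepsilon^{-\Gamma^+(1+(2s+1)\eta)})$. Since $\eta$ is arbitrary, this and Section 4.3 prove Theorem 1.3.

In Corollary 1.5, let $X_\ell$ be the average of $2^\ell$ observations of one scenario. Then $X_\ell-Y$ is a centred Gaussian vector of covariance $2^{-\ell}\mathrm{Id}$, independent of $Y$. So Assumption 1.2 holds with the stated rates, which gives the upper bound. □

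## 6. One control variable

### 6.1. The weights

We prove the upper bound in Theorem 1.6. The estimator $\mu_X$ has error at most $h$, so only the reweighting needs an argument.

Let $\mathcal H:[0,1]\to[0,1]^d$ be the Hilbert curve, which is onto and $1/d$-Hölder. Let $q$ be the quantile function of a measurable preimage of $X$ under $\mathcal H$. The map $T=\mathcal H\circ q$ sends the uniform law on the circle $\mathbb R/\mathbb Z$ to $\mu_X$. On the circle, $q$ has total variation at most $2$. Since $d\ge2$, Jensen's inequality gives

$$\int|T(x+t)-T(x)|^2dx\le C\Big(\int|q(x+t)-q(x)|\,dx\Big)^{2/d}\le C|t|^{2/d}.\tag{23}$$

Draw $U_n$ from the uniform law conditioned on $T(U_n)=X_n$. The $U_n$ are independent and uniform on the circle. Let $w_n$ be half the sum of the two gaps adjacent to $U_n$. By rotation invariance, $w_n$ has mean $1/N$ and is independent of $(U_n,Y_n)$. Hence $W=\sum_nw_nf(Y_n)$ is unbiased.

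Let $t_\pm$ be the gaps adjacent to $U_1$, and let $Y_\pm$ be the values attached to its two neighbours. Deleting the first observation and recomputing the weights decreases $W$ by
$$\tfrac12t_-\big(f(Y_1)-f(Y_+)\big)+\tfrac12t_+\big(f(Y_1)-f(Y_-)\big).$$
For $f\in\mathcal D_1$ we have $|f(Y_1)-f(Y_\pm)|\le2h+|T(U_1)-T(U_1\pm t_\pm)|$. The gaps are independent of $U_1$ and satisfy $\mathbb Et_\pm^p\le C_pN^{-p}$. The Efron–Stein inequality and (23) now give
$$\operatorname{Var}W\le C\,\frac{h^2+N^{-2/d}}N.$$

### 6.2. End of the proof of Theorem 1.6

Let $\varepsilon$ be the worst-case error of a positive estimator. Take $X=0$ and $Y=h\zeta e_1$, where $\zeta$ is Bernoulli with parameter $\frac12\pm cN^{-1/2}$. The two-point argument of Section 4.3 gives $\varepsilon\ge ch/\sqrt N$.

Suppose next that $\varepsilon\le c'h$, with $c'$ small. Use the pair (5) with displacement $C_0\varepsilon$, and let $\rho=R$ be the smallest power of two such that $c_0\rho\ge C_0\varepsilon$. The law of $X$ gives no information on the signs, and each observation reveals one sign, so $n\le N$. In Proposition 4.2 we have $\theta\ge c$. Choosing $r=\varepsilon^{2/(d+2)}\ge\rho$ gives $N\ge c\varepsilon^{-2d/(d+2)}$.

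In all cases, therefore,
$$\varepsilon\ge c\max\big\{hN^{-1/2},\ \min(h,N^{-1/2-1/d})\big\},$$
and this is comparable to the rate in Theorem 1.6. □
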